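# The Price of Improved Performance on a Closed Set of Densities

Claude

*Autonomous unpublished manuscript*

**Summary.** Let $\boldsymbol T$ be an $L_1$-closed set of densities, $t_n$ a special estimate with values in $\boldsymbol T$, and $g_n$ a kernel estimate with nonnegative kernel and deterministic smoothing factor. We ask how well one can match the expected $L_1$ error of $t_n$ on $\boldsymbol T$ while keeping the rate of $g_n$ off $\boldsymbol T$. Terms smaller than every power of $1/n$ are ignored, and $m_n$ extra observations are allowed. For a bounded kernel of compact support and a polynomially decreasing smoothing factor, the best factor that can be guaranteed for all $\boldsymbol T$ and $t_n$ is **two** if $m_n/\log n\to\infty$, and **infinite** otherwise. If the error of $t_n$ satisfies a concentration condition, the factor two is attained without extra observations. For conditionally independent densities and the factorized kernel estimate, the best factor is exactly two.

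*AMS subject classifications:* 62G07, 62G20.

*Key words:* Density estimation, kernel estimate, asymptotic optimality, model selection, lower bounds, conditional independence.

## 1. Problem statement

A statistician who suspects that the unknown density lies in a class $\boldsymbol T$ would like to use an estimate $t_n$ built for that class, and to fall back on a kernel estimate $g_n$ if the suspicion is wrong. DEVROYE (1989) showed that this protection can be asymptotically free. His rule keeps $t_n$ when $g_n$ lies in a small $L_1$ halo around it. By his Theorem 2, the expected error of the result is asymptotic to that of $t_n$ on $\boldsymbol T$, and to that of $g_n$ elsewhere.

That theorem has three main hypotheses: $\boldsymbol T$ is closed, $g_n$ converges uniformly over $\boldsymbol T$, and the error of $t_n$ obeys a tail bound. The second one confines the method to small classes. In this paper we determine what can be promised when only closedness is kept.

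In general the protection is no longer free. It costs at most a factor two on $\boldsymbol T$, and nothing off $\boldsymbol T$, provided that we have slightly more than order $\log n$ extra observations (Theorem 1), or that the error of $t_n$ is well concentrated (Theorem 2). No amount of extra data reduces the factor two (Theorem 4).

With $O(\log n)$ extra observations and no concentration, even the rates cannot be matched. We construct a closed class and a special estimate for which every estimate with a given polynomial rate off the class fails at some fixed density in the class. Along a subsequence, its expected error there exceeds any prescribed sequence tending to zero, while that of $t_n$ is polynomially small (Theorem 5). Both lower bounds apply to all estimates, whether or not they select one of $t_n$ and $g_n$.

Two lines of earlier work are close to ours. The first concerns tests. If membership of $\boldsymbol T$ can be tested consistently, a test can make the selection. Such classes were studied by DEMBO and PERES (1994) and DEVROYE and LUGOSI (2002). Closed classes need not be of this kind. Conditional independence is closed (LAURITZEN, 2024), and SUTHERLAND (2026), following SHAH and PETERS (2020) and BOEKEN, SKAPINAKIS, GENIN and MOOIJ (2026), proved that it has no pointwise consistent test. We borrow from this work the use of rapid oscillation and of Baire category. The absence of a test does not settle our question, because a wrong decision may cost very little in $L_1$.

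The second line concerns the choice among fixed densities. The method of YATRACOS (1985) loses a factor three; see DEVROYE and LUGOSI (2001), whose Scheffé sets we use. Randomized or improper rules achieve a factor two (MAHALANABIS and ŠTEFANKOVIČ, 2008; BOUSQUET, KANE and MORAN, 2019), and this is optimal (CHAN, DIAKONIKOLAS, SERVEDIO and SUN, 2014). With $m$ held-out observations, these upper bounds carry an additive term of order $m^{-1/2}$, which destroys polynomial rates when $m$ is near $\log n$. In the lower bound, the unfavorable density changes with $n$. Here the density is fixed, one of the two candidates converges to it, and the number of observations needed for validation is part of the question.

The results concern what is statistically possible. We make no claim of computational efficiency.

## 2. Definitions

Let $X_1,X_2,\ldots$ be iid with density $f$ on $R^d$. We write $\|\cdot\|$ for the $L_1$ norm, $|A|$ for Lebesgue measure, and $f(A)=\int_A f$. An estimate is a Borel function of $x$ and of finitely many observations, integrable in $x$. Put
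$$R(f_n,f)=\mathsf E_f\|f_n-f\|,\qquad L(f,\boldsymbol T)=\inf_{w\in\boldsymbol T}\|w-f\|.$$
A sequence is **negligible** if it is $O(n^{-k})$ for every $k$. Our constructions need only be defined for large $n$.

Throughout,
$$g_n(x)=\frac1{nh^d}\sum_{i=1}^nK\Big(\frac{x-X_i}h\Big),$$
where $K$ is a density, and $h=h_n$ is deterministic with $h\to0$ and $nh^d\to\infty$. For every $f$ and $\varepsilon>0$,
$$\frac1{\sqrt{528n}}\le R(g_n,f)\to0,\tag{1}$$
$$\mathsf P_f\big(\|g_n-f\|>R(g_n,f)+\varepsilon\big)\le e^{-n\varepsilon^2/2}.\tag{2}$$
The convergence in (1) is from DEVROYE (1983). The lower bound is from DEVROYE (1986), as quoted in DEVROYE (1989). Inequality (2) is the case $c=2$ of the inequality of McDIARMID (1989): if changing one of $n$ independent arguments moves a function by at most $c/n$, then the function exceeds its mean by $\varepsilon$ with probability at most $e^{-2n\varepsilon^2/c^2}$.

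We also use Hoeffding's inequality: for a fixed set $A$ and the empirical measure $\mu$ of $m$ observations, $\mathsf P(|\mu(A)-f(A)|>\varepsilon)\le2e^{-2m\varepsilon^2}$.

The target class $\boldsymbol T$ is always a nonempty $L_1$-closed set of densities. A **special estimate** $t_n$ is based on $X_1,\ldots,X_n$ and takes its values in $\boldsymbol T$. We say that an estimate $f_n$ **pays at most $C$** if
$$R(f_n,f)=O(R(g_n,f))\quad\text{for each }f\notin\boldsymbol T,$$
$$R(f_n,f)\le(C+o(1))R(t_n,f)+\text{a negligible term}\quad\text{for each }f\in\boldsymbol T.$$
The implied constants and sequences may depend on $f$. Some additive term is necessary: if $\boldsymbol T$ consists of one everywhere positive density, then $t_n$ has zero error there, and no consistent estimate does. We call $f_n$ **exact off $\boldsymbol T$** if $R(f_n,f)\sim R(g_n,f)$ for each $f\notin\boldsymbol T$.

Finally, $t_n$ is **stable** if there are a sequence $\varepsilon_n\to0$ and a negligible sequence $\gamma_n$, neither depending on $f$, such that for each $f\in\boldsymbol T$ and all $n\ge n_0(f)$,
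$$\mathsf P_f\big(\|t_n-f\|>R(t_n,f)+\varepsilon_n\big)\le\gamma_n.$$

## 3. The main theorems

**Lemma 1. Three standard tools.**

A. *For densities $f,g,w$ and $A=\{w>g\}$,*
$$\|w-f\|\ge\|w-g\|-2|f(A)-g(A)|.$$

B. *Let $u,w_1,\ldots,w_M$ be densities, with $w_i=0$ where $u=0$. Suppose that*
$$\int\frac{w_iw_l}u=1\quad(i\ne l),\qquad\int\frac{w_i^2}u\le\chi.\tag{3}$$
*Then every event $E$ determined by $N$ observations satisfies*
$$\frac1M\sum_{i=1}^M\mathsf P_{w_i}(E)\le\mathsf P_u(E)+\sqrt{\mathsf P_u(E)\,\chi^N/M}.$$

C. *For fixed $n$, the function $f\mapsto R(f_n,f)$ is lower semicontinuous. It is continuous if $f_n$ is always a density.*

**Proof.** Part A follows from $\|w-f\|\ge2(w(A)-f(A))$ and $\|w-g\|=2(w(A)-g(A))$.

In part B, the likelihood ratio $\Lambda=M^{-1}\sum_i\prod_{l\le N}(w_i/u)(X_l)$ has mean one under $\mathsf P_u$. By (3), its second moment is at most $1+\chi^N/M$. Now apply the Cauchy–Schwarz inequality to $\mathsf E_u((\Lambda-1)I_E)$.

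For part C, let $f_n$ use $N$ observations. The function $f\mapsto\mathsf E_f\min(\|f_n-f\|,c)$ is Lipschitz with constant $1+cN$. Take the supremum over $c$, or take $c=2$ when $f_n$ is a density. ■

**Theorem 1. A few extra observations.** *Assume that $m_n/\log n\to\infty$. For every closed $\boldsymbol T$ and every special estimate, there is a selection $f_n\in\{t_n,g_n\}$, based on $n+m_n$ observations, which is exact off $\boldsymbol T$ and pays at most two.*

**Proof.** Let $\mu$ be the empirical measure of the $m=m_n$ extra observations, and put
$$q=\Big(\frac{\log n}m\Big)^{1/5},\qquad\Delta=\|t_n-g_n\|,\qquad A=\{t_n>g_n\}.$$
We add one check to the halo rule:
$$f_n=\begin{cases}g_n&\text{if }\Delta\ge q\text{ and }|\mu(A)-g_n(A)|\le\Delta^2/16,\\ t_n&\text{otherwise.}\end{cases}$$
Let $G$ be the event $|\mu(A)-f(A)|\le q^2/32$. Conditioning on the first $n$ observations gives $\mathsf P(G^c)\le2e^{-mq^4/512}$. This is negligible, since $mq^4/\log n\to\infty$.

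Suppose that $f\notin\boldsymbol T$, and let $\delta=L(f,\boldsymbol T)\in(0,2]$. If $G$ occurs and $\|g_n-f\|\le\delta^2/64$, then $\Delta\ge\delta/2\ge q$ for large $n$, and
$$|\mu(A)-g_n(A)|\le\frac{q^2}{32}+\frac{\delta^2}{128}\le\frac{\Delta^2}{16}.$$
By (1) and (2), $\mathsf P(f_n\ne g_n)$ is therefore negligible. The lower bound in (1) now gives exactness.

Suppose that $f\in\boldsymbol T$, and write $J=\|t_n-f\|$ and $J'=\|g_n-f\|$. If $G$ occurs and the rule picks $g_n$, then $|f(A)-g_n(A)|\le\Delta^2/8$. Part A of Lemma 1 yields
$$J\ge\Delta-\Delta^2/4\ge\Delta/2\ge q/2.$$
Hence $J'-J\le\Delta\le J+J^2$. Considering the cases $J'\le J$ and $J'>J$ separately, we see that on $G$,
$$\|f_n-f\|\le J+(1+J')\,J\,I_{J\ge q/2}.$$
By (2), $J'\le R(g_n,f)+n^{-1/4}$ except with negligible probability. Thus
$$R(f_n,f)\le R(t_n,f)+(1+o(1))\,\mathsf E(JI_{J\ge q/2})+\text{a negligible term},\tag{4}$$
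which proves the theorem. ■

By (4), the factor drops to one at every $f\in\boldsymbol T$ for which $\mathsf P(J\ge q/2)$ is negligible. We now dispense with the extra observations.

**Theorem 2. Stable special estimates.** *For every closed $\boldsymbol T$ and every stable special estimate, there is a selection $f_n\in\{t_n,g_n\}$, based on $X_1,\ldots,X_n$ only, which is exact off $\boldsymbol T$ and pays at most two.*

**The condition of Theorem 2.** Stability takes the place of the tail condition (iii) in DEVROYE (1989). It requires smaller probabilities, but only for deviations from the mean, and it places no restriction on the size of $\boldsymbol T$. No relation between $t_n$ and $t_{n-1}$ is assumed, so we cannot simply compute the special estimate from fewer points. Instead, we remove $s$ observations and ask which members of $\boldsymbol T$ would be recovered by $t_n$ if they supplied the missing points.

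**Proof of Theorem 2.** We may assume that $\varepsilon_n\ge1/n$ and $\gamma_n\ge e^{-\sqrt n}$. Put
$$s=\big\lfloor\tfrac12\log(1/\gamma_n)\big\rfloor,\qquad q=\max\big(\sqrt{\varepsilon_n},\ (\log n/s)^{1/5}\big).$$
Then $s/\log n\to\infty$, $s\le\sqrt n/2$, and $2^s\gamma_n$ is negligible. Also $n^{-1/10}\le q\to0$.

Let $X'$ denote the first $n-s$ observations, and let $\mu$ be the empirical measure of the last $s$. Let $g'$ be the kernel estimate computed from $X'$ with smoothing factor $h_n$. Then $\|g_n-g'\|\le2s/n\le n^{-1/2}$.

Fix an enumerated countable dense subset $D$ of $\boldsymbol T$, and let $r$ range over the positive multiples of $1/n$. Call $w\in D$ **$r$-credible** if
$$\mathsf P\big(\|t_n(X',W)-w\|>r\mid X'\big)<2^{-s-1},$$
where $W$ is an independent sample of size $s$ from $w$. We claim that
$$w,w'\text{ are }r\text{-credible and }\|w-w'\|\le1\quad\Longrightarrow\quad\|w-w'\|\le2r.\tag{5}$$
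Indeed, the measure with density $\prod_{i\le s}\min(w,w')(z_i)$ has mass at least $2^{-s}$, and it is dominated by both product laws. So there is a point $z$ at which $t_n(X',z)$ is within $r$ of both $w$ and $w'$.

Call $w$ an **$r$-witness** if it is $r$-credible and $\Delta=\|w-g'\|$ satisfies
$$q\le\Delta\le\tfrac12,\qquad\Delta-\Delta^2\ge2r.$$
At most $n$ values of $r$ have a witness. For each of them, let $w_r$ be the first witness, $\Delta_r=\|w_r-g'\|$, and $A_r=\{w_r>g'\}$. These objects depend only on $X'$. Define
$$f_n=\begin{cases}t_n&\text{if }\|t_n-g_n\|<4q,\text{ or if }|\mu(A_r)-g'(A_r)|>\Delta_r^2/4\text{ for some }r,\\ g_n&\text{otherwise.}\end{cases}$$
Let $G$ be the event that $|\mu(A_r)-f(A_r)|\le q^2/16$ for all these $r$. Then $\mathsf P(G^c)\le2ne^{-sq^4/128}$, which is negligible.

Suppose that $f\notin\boldsymbol T$, and let $\delta=L(f,\boldsymbol T)$. Except with negligible probability, $G$ occurs and $\|g'-f\|\le\delta^2/16$. In that case $\|t_n-g_n\|\ge4q$ for large $n$, every $\Delta_r$ is at least $\delta/2$, and
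$$|\mu(A_r)-g'(A_r)|\le\frac{q^2}{16}+\frac{\delta^2}{32}<\frac{\Delta_r^2}4.$$
So the rule picks $g_n$, and exactness follows from (1).

Suppose that $f\in\boldsymbol T$. Choose $w\in D$ with $\|w-f\|\le e^{-n}$. Let $r$ be the least multiple of $1/n$ that is at least $R(t_n,f)+\varepsilon_n+e^{-n}$. This number is nonrandom, and
$$r\le R(t_n,f)+3\varepsilon_n\le R(t_n,f)+3q^2.\tag{6}$$
Drawing the last $s$ observations from $w$ instead of $f$ changes probabilities by at most $se^{-n}$. By stability and Markov's inequality, $w$ fails to be $r$-credible with probability at most $2^{s+1}(\gamma_n+se^{-n})$ for large $n$. This is negligible.

Consequently, the following event $E$ has a complement of negligible probability: $G$ occurs, $w$ is $r$-credible, $\|t_n-f\|\le r$, and $\|g_n-f\|\le R(g_n,f)+n^{-1/4}$. On $E$ we have $\|w-g'\|\le\kappa_n$ for a nonrandom sequence $\kappa_n\to0$.

Let $n$ be large, and assume that $E$ occurs and that $w$ is an $r$-witness. Then $w_r$ exists and $\|w-w_r\|\le1$, so $\|w-w_r\|\le2r$ by (5). Part A of Lemma 1 gives
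$$|w(A_r)-g'(A_r)|\ge(\Delta_r-2r)/2\ge\Delta_r^2/2.$$
Therefore
$$|\mu(A_r)-g'(A_r)|\ge\Delta_r^2/2-e^{-n}-q^2/16>\Delta_r^2/4,$$
and the rule picks $t_n$.

Hence, if $E$ occurs and the rule picks $g_n$, then $w$ is not an $r$-witness. This means that $\|w-g'\|<q$ or $(1-\kappa_n)\|w-g'\|<2r$, so that
$$\|g_n-f\|\le\max\Big(q,\frac{2r}{1-\kappa_n}\Big)+\frac2{\sqrt n}.\tag{7}$$

If $r\le q$, then (7) would imply $\|t_n-g_n\|\le(3+o(1))q<4q$, contrary to the choice of $g_n$. In this case $f_n=t_n$ throughout $E$.

If $r>q$, then $r\le(1+o(1))R(t_n,f)$ by (6). By (7), $\|f_n-f\|\le(2+o(1))r$ on $E$, whichever estimate is picked. The $o(1)$ terms are nonrandom, and taking expectations completes the proof in both cases. ■

Theorem 1 cannot be improved in either the constant or the number of observations. Given a sequence $m=(m_n)$ of nonnegative integers, consider those $C$ such that, for every closed $\boldsymbol T$ and every special estimate, some estimate based on $n+m_n$ observations pays at most $C$. Let $C(m)$ be their infimum, with $C(m)=\infty$ if there are none.

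**Theorem 3. The price.** *Let $K$ be a bounded density of compact support, and let $h=cn^{-a}$ with $c>0$ and $0<a<1/d$. Then*
$$C(m)=\begin{cases}2&\text{if }m_n/\log n\to\infty,\\ \infty&\text{otherwise.}\end{cases}$$

**Proof.** The first case follows from Theorem 1 and from Theorem 4 below, applied to $\boldsymbol T_1$ with $a_n=1/n$.

For the second case, let $u$ be uniform on a finite union of boxes. The bias of $g_n$ is bounded, and it vanishes outside an $O(h)$ neighborhood of the boundary. The integrated variance is at most $\int K^2/(nh^d)$, and all the estimates vanish outside a fixed bounded set. By the Cauchy–Schwarz inequality,
$$R(g_n,u)=O\big(h+(nh^d)^{-1/2}\big)=O(n^{-b}),\qquad b=\min\big(a,(1-ad)/2\big).$$
Now apply Theorem 5 below with $\beta=b/2$ and $a_n=1/\log(n+1)$. ■

## 4. Examples: Two classes on which the factor two is necessary

Let $\boldsymbol T_1$ be the class of densities $2I_A$ with $A\subseteq[0,1]^d$ and $|A|=1/2$. It is closed, because an $L_1$-convergent sequence has an almost everywhere convergent subsequence. A **projection estimate** is any $t_n\in\boldsymbol T_1$ with
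$$\|t_n-g_n\|\le L(g_n,\boldsymbol T_1)+1/n.$$
One can take the first suitable member of a countable dense subset. The choice between a kernel estimate and its projection is mentioned in DEVROYE (1989), without a worked example.

Let $\boldsymbol T_2$ be the class of densities of $(X,Y,Z)\in R^3$ under which $X$ and $Y$ are conditionally independent given $Z$. It is the set of fixed points of the idempotent map
$$\Pi f(x,y,z)=f_{XZ}(x,z)\,f(y\mid z).$$
The **factorized kernel estimate** is $t_n=\Pi g_n$. For a product kernel, it is the product of two bivariate kernel estimates divided by a univariate one.

The map $\Pi$ is Lipschitz:
$$\begin{aligned}\|\Pi f-\Pi g\|&\le\|f_{XZ}-g_{XZ}\|+\iint g_Z(z)\,|f(y\mid z)-g(y\mid z)|\,dy\,dz\\&\le\|f_{XZ}-g_{XZ}\|+\|f_Z-g_Z\|+\|f_{YZ}-g_{YZ}\|\le3\|f-g\|.\end{aligned}$$
Thus $\boldsymbol T_2$ is closed. Moreover, changing one observation moves $\Pi g_n$ by at most $6/n$. By McDiarmid's inequality, $\Pi g_n$ is stable, with $\varepsilon_n=n^{-1/4}$ and $\gamma_n=e^{-\sqrt n/18}$.

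**Theorem 4. The factor two.** *Let $(\boldsymbol T,t_n)$ be $\boldsymbol T_1$ with a projection estimate, or $\boldsymbol T_2$ with the factorized kernel estimate. Let $f_n$ use any deterministic number $N_n$ of observations, and assume that $R(f_n,u)\to0$ for every density $u\notin\boldsymbol T$. Let $0<a_n\to0$. Then, for all $f$ in a dense $G_\delta$ subset of $\boldsymbol T$,*
$$\limsup_{n\to\infty}\frac{R(f_n,f)}{R(t_n,f)+a_n}\ge2.$$

By Theorems 2 and 4, the best factor for the conditional independence model is exactly two. It is attained on the original sample, and a larger sample does not reduce it.

**Proof.** Fix $\varepsilon\in(0,1/2)$ and a nonempty relatively open set $V\subseteq\boldsymbol T$. In each example we shall construct densities $u\notin\boldsymbol T$, $v\in\boldsymbol T$ and $w_1,w_2,\ldots\in V$, and a number $\alpha\in(0,1]$, such that

(a) the hypotheses of part B of Lemma 1 hold for every $M$, with one finite $\chi$;

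(b) $\|w_i-v\|\le\alpha$ and $\|w_i-u\|\ge(2-\varepsilon)\alpha$ for all $i$;

(c) $\|t_n-v\|\to0$ in $\mathsf P_u$-probability.

Assume this for the moment. Let $E$ be the event that $\|f_n-u\|>\varepsilon\alpha$ or $\|t_n-v\|>\varepsilon\alpha$. For all large $n$, $\mathsf P_u(E)\le\varepsilon\alpha/2$ and $a_n\le\varepsilon\alpha$. Fix such an $n$, and apply part B of Lemma 1 with $N=\max(n,N_n)$ and $M$ large. It provides an $i$ with $\mathsf P_{w_i}(E)\le\varepsilon\alpha$. By (b),
$$R(t_n,w_i)+a_n\le(1+4\varepsilon)\alpha,\qquad R(f_n,w_i)\ge2(1-\varepsilon)^2\alpha.$$
Since $\varepsilon$ and $V$ are arbitrary, each of the sets
$$U_k=\bigcup_{n\ge k}\big\{f\in\boldsymbol T:R(f_n,f)>(2-1/k)(R(t_n,f)+a_n)\big\}$$
is dense in $\boldsymbol T$. They are open by part C of Lemma 1. As $\boldsymbol T$ is complete, Baire's theorem shows that $\bigcap_kU_k$ is dense, as required.

*The construction for $\boldsymbol T_1$.* Take $v=2I_A\in V$ and $\theta=\varepsilon/2$. Choose $S\subseteq A$ and $S'\subseteq[0,1]^d\setminus A$, both of measure $\delta>0$. Regard $S$ and $S'$ as probability spaces under normalized Lebesgue measure. They are nonatomic, so each carries a sequence of independent events of probability $\theta$, say $H_1,H_2,\ldots$ and $H_1',H_2',\ldots$. Put
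$$w_i=2I_{(A\setminus H_i)\cup H_i'},\qquad u=2I_{A\setminus S}+2(1-\theta)I_S+2\theta I_{S'}.$$
Then $u\notin\boldsymbol T_1$, $w_i\le u/\theta$, and for $i\ne l$,
$$\int\frac{w_iw_l}u=(1-2\delta)+2(1-\theta)\delta+2\theta\delta=1.$$
This is (a). With $\alpha=4\theta\delta$ we have $\|w_i-v\|=\alpha$ and $\|w_i-u\|=2(1-\theta)\alpha$, which is (b). For small $\delta$, all $w_i$ belong to $V$.

For any $w=2I_B\in\boldsymbol T_1$ we have $\|w-u\|=2-2u(B)$. Hence
$$\|w-u\|-\|v-u\|=2u(A\setminus B)-2u(B\setminus A)\ge(1-2\theta)\|w-v\|.$$
For $w=t_n$, the left side is at most $2\|g_n-u\|+1/n$. Now (c) follows from (1).

*The construction for $\boldsymbol T_2$.* Conditioning on a large bounded range of $Z$ preserves conditional independence. Thus $V$ contains a density $f_0$ whose $Z$-marginal vanishes on some interval $S$ of length one.

Choose $\theta\in(0,1/2)$ and an integer $k\ge2$ with $(2-\theta)(1-1/k)\ge2-\varepsilon$. Let $p_0$ be uniform on $[0,1]^2$, and let $p_j$ be uniform on $[(j-1)/k,j/k]^2$ for $1\le j\le k$. Put
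$$\bar p=(1-\theta)p_0+\frac\theta k\sum_{j=1}^kp_j.$$
On $S$ with Lebesgue measure, take independent random variables $\xi_1,\xi_2,\ldots$. Each equals $0$ with probability $1-\theta$, and equals each of $1,\ldots,k$ with probability $\theta/k$. Define
$$\begin{aligned}w_i&=(1-\delta)f_0+\delta I_S(z)\,p_{\xi_i(z)}(x,y),\\u&=(1-\delta)f_0+\delta I_S(z)\,\bar p(x,y),\\v&=(1-\delta)f_0+\delta I_S(z)\,p_0(x,y).\end{aligned}$$
Every $p_j$ is a product density, so $w_i\in\boldsymbol T_2$. For small $\delta>0$, all $w_i$ belong to $V$.

We have $w_i\le ku/\theta$, and independence gives $\int_Sp_{\xi_i(z)}p_{\xi_l(z)}\,dz=\bar p^{\,2}$ for $i\ne l$. This proves (a).

With $\alpha=2\theta\delta$ we have $\|w_i-v\|\le\alpha$. Also $\|p_0-\bar p\|=2\theta(1-1/k)$, and $\|p_j-\bar p\|\ge2(1-1/k)$ for $j\ge1$. Thus $\|w_i-u\|\ge(2-\theta)(1-1/k)\alpha$, which proves (b).

Finally, $\bar p$ has uniform marginals, so $\Pi u=v\ne u$. Hence $u\notin\boldsymbol T_2$ and $\|t_n-v\|\le3\|g_n-u\|$, which proves (c). ■

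## 5. A case study: An estimate that cannot be validated

We return to $\boldsymbol T_1$. A density may have many nearest points in this class, and we let the likelihood choose among them, over a finite sieve in the sense of GRENANDER (1981). The sieve is modeled on the random codes of SHANNON (1948).

Enumerate as $B_1,B_2,\ldots$ the finite unions of rational boxes in $[0,1]^d$ whose measure exceeds $1/2$. Let $u_j$ be the uniform density on $B_j$. It does not belong to $\boldsymbol T_1$. Put
$$p_j=\frac1{2|B_j|}\in[1/2,1).$$
In the probability space $(B_j,u_j)$, fix independent events $A_{j1},A_{j2},\ldots$ of probability $p_j$. Each has Lebesgue measure $1/2$, so $w_{ji}=2I_{A_{ji}}$ belongs to $\boldsymbol T_1$.

Fix $\beta\in(0,1)$, and define
$$M_{jn}=\big\lfloor2^{-j}n^{-\beta}p_j^{-n}\big\rfloor,\qquad\boldsymbol S_n=\{w_{ji}:j\ge1,\ 1\le i\le M_{jn}\}.$$
The sieve $\boldsymbol S_n$ is finite, since $M_{jn}=0$ for $j>n$. Say that $w$ **survives** if $w(X_1)\cdots w(X_n)>0$. Let $t_n$ be the first surviving $w\in\boldsymbol S_n$ with
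$$\|w-g_n\|\le2L(g_n,\boldsymbol T_1).\tag{8}$$
If there is none, let $t_n$ be a projection estimate.

**Theorem 5. The rates cannot be matched.** *Let $0<\beta<1$, and let $t_n$ be the estimate just defined.*

A. *For every $f\in\boldsymbol T_1$ and every sample, $\|t_n-f\|\le3\|g_n-f\|+1/n$. In particular, $t_n$ is consistent on $\boldsymbol T_1$.*

B. *Assume that $\liminf m_n/\log n<\infty$. Let $f_n$ be any estimate based on $n+m_n$ observations such that, for some fixed $b>\beta$,*
$$R(f_n,u_j)=O(n^{-b})\quad\text{for each }j.$$
*Let $a_n\to0$. Then, for all $f$ in a dense $G_\delta$ subset of $\boldsymbol T_1$, there are infinitely many $n$ for which both*
$$R(t_n,f)<20\,n^{-\beta}\qquad\text{and}\qquad R(f_n,f)>a_n.$$

The proof is in the appendix, and the idea is as follows. The size of the sieve is chosen so that a false member survives with probability of order $n^{-\beta}$. This is small enough to make $t_n$ accurate at members of the sieve. It is too large for $f_n$, which may be badly misled under $u_j$ only with probability $O(n^{-b})$. Each extra observation multiplies the chance of a false survivor by about $p_j$, and $p_j$ can be arbitrarily close to one. No fixed multiple of $\log n$ observations closes the gap.

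Taking $m_n=0$, with $g_n$ and $\beta$ as in the proof of Theorem 3, shows that stability cannot be deleted from Theorem 2, even if two is replaced by a larger constant. We do not know whether Theorem 2 remains true when $\gamma_n$ is only a sufficiently high fixed power of $1/n$.

## 6. Appendix: The proof of Theorem 5

### 6.1. False survivors

**Lemma 2.** *Let $f\in\boldsymbol T_1$ and $n\ge2$. With $\mathsf P_f$-probability at least $1-9n^{-\beta}$, every surviving $w\in\boldsymbol S_n$ satisfies $\|w-f\|\le8\log n/n$.*

**Proof.** The density $w_{ji}$ survives with probability $f(A_{ji})^n$. Put
$$r_{ji}=\int_{B_j}f\,(I_{A_{ji}}-p_j),$$
so that $f(A_{ji})\le p_j+r_{ji}$. Since $p_j\ge1/2$, the survival probabilities of the members with $r_{ji}\le1/n$ add up to at most
$$\sum_jM_{jn}\,p_j^n\,(1+2/n)^n\le e^2n^{-\beta}.$$

For fixed $j$, the functions $I_{A_{ji}}-p_j$ are orthogonal in $L_2(B_j)$, with squared norm $(1-p_j)/2$. Since $\int f^2=2$, Bessel's inequality gives $\sum_ir_{ji}^2\le1$. Thus at most $n^2$ indices $i$ have $r_{ji}>1/n$. Only $j\le n$ contributes to $\boldsymbol S_n$, so at most $n^3$ members remain to be considered.

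Both $f$ and $w_{ji}$ take only the values $0$ and $2$, so $f(A_{ji})=1-\|w_{ji}-f\|/2$. A member farther than $8\log n/n$ from $f$ therefore survives with probability at most $n^{-4}$. The total probability is at most $e^2n^{-\beta}+1/n\le9n^{-\beta}$. ■

### 6.2. An unfavorable density in every neighborhood

**Lemma 3.** *Under the hypotheses of part B of Theorem 5, let $V$ be a nonempty relatively open subset of $\boldsymbol T_1$. For infinitely many $n$ there is a $w\in V$ with $R(t_n,w)<20n^{-\beta}$ and $R(f_n,w)>a_n$.*

**Proof.** There are a constant $c$ and an infinite set $\mathcal N$ of integers with $m_n\le c\log n$ for $n\in\mathcal N$. All limits below are taken along $\mathcal N$.

We have $u_j=2p_jI_{B_j}$. Thus every $w\in\boldsymbol T_1$ satisfies $\int\min(w,u_j)\le p_j$, with equality for $w=w_{ji}$. It follows that
$$L(u_j,\boldsymbol T_1)=\|w_{ji}-u_j\|=2(1-p_j).\tag{9}$$

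Take $f_0=2I_A\in V$. The set $A$ can be approximated in measure by the sets $B_j$, so $\|u_j-f_0\|$ can be made arbitrarily small. By (9), $2(1-p_j)\le\|u_j-f_0\|$, and $\|w_{ji}-f_0\|\le2\|u_j-f_0\|$ for all $i$. We can therefore fix $j$ so that all $w_{ji}$ lie in $V$ and
$$\lambda=c\log(1/p_j)<b-\beta.$$
Write $u=u_j$, $p=p_j$, $w_i=w_{ji}$, $M=M_{jn}$, $\eta=1-p$ and $N=n+m_n$.

On $B_j$ we have $w_i/u=I_{A_{ji}}/p$. By independence, (3) holds with $\chi=1/p$. For large $n\in\mathcal N$, we have $M\ge2^{-j-1}n^{-\beta}p^{-n}$, and so
$$\chi^N/M\le2^{j+1}n^\beta p^{-m_n}\le2^{j+1}n^{\beta+\lambda}.\tag{10}$$

Consider the events
$$E_1=\{\|f_n-u\|>\eta\},\qquad E_2=\{\|g_n-u\|>\eta/2\}.$$
By Markov's inequality, $\mathsf P_u(E_1)=O(n^{-b})$. By (1) and (2), $\mathsf P_u(E_2)$ is exponentially small. Since $\beta+\lambda<b$, part B of Lemma 1 and (10) give
$$\frac1M\sum_{i=1}^M\big(\mathsf P_{w_i}(E_1)+n^\beta\,\mathsf P_{w_i}(E_2)\big)\to0.$$
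For every large $n\in\mathcal N$ we can thus find $w=w_i\in\boldsymbol S_n\cap V$ with
$$\mathsf P_w(E_1)\le\tfrac12,\qquad\mathsf P_w(E_2)\le\tfrac12n^{-\beta}.$$

Outside $E_1$, (9) gives $\|f_n-w\|\ge\eta$. Hence $R(f_n,w)\ge\eta/2$, which exceeds $a_n$ for large $n$.

Outside $E_2$, (9) gives $\|w-g_n\|\le5\eta/2$ and $L(g_n,\boldsymbol T_1)\ge3\eta/2$, so $w$ satisfies (8). Also, $w$ survives $\mathsf P_w$-almost surely. Outside $E_2$, therefore, $t_n$ is almost surely a surviving member of $\boldsymbol S_n$. By Lemma 2,
$$R(t_n,w)\le\frac{8\log n}n+2\Big(9+\frac12\Big)n^{-\beta}<20n^{-\beta}$$
for large $n\in\mathcal N$. ■

### 6.3. Completion of the proof

By construction, $\|t_n-g_n\|\le2L(g_n,\boldsymbol T_1)+1/n$. For $f\in\boldsymbol T_1$ we have $L(g_n,\boldsymbol T_1)\le\|g_n-f\|$, and part A follows from the triangle inequality.

For part B, consider the sets
$$U_k=\bigcup_{n\ge k}\big\{f\in\boldsymbol T_1:R(t_n,f)<20n^{-\beta},\ R(f_n,f)>a_n\big\}.$$
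They are open in $\boldsymbol T_1$ by part C of Lemma 1, and dense by Lemma 3. By Baire's theorem, their intersection is a dense $G_\delta$ subset of $\boldsymbol T_1$. Each of its members has the stated property. ■
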